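# One-bit Compressed Sensing with Sub-Gaussian Matrices: Efficient Decoding with No Irreducible Prediction Error

Claude

*Autonomous unpublished manuscript*

**Abstract**

Known guarantees for efficient one-bit compressed sensing (1-bit CS) with general sub-Gaussian matrices and no dithering contain an irreducible error. In $\ell_2$ distance such an error is unavoidable. We show that efficient decoders can remove it when error means the probability of mispredicting a new measurement. Let the $n\times p$ matrix have i.i.d. rows with independent, centered, unit-variance sub-Gaussian entries, and let an adversary flip a fraction $\eta$ of the bits. Our first decoder works for all $k$-sparse signals simultaneously and has prediction error $O(k\log(e^2pn/k^2)/n+\eta\log(e/\eta))$. For Bernoulli matrices it uses polynomially many arithmetic operations, and the first term is minimax optimal when $k\ll p$, $n\le p$ and the rate is not exponentially small in $k$. Our second decoder, which must be able to sample the row distribution, handles low-rank matrices and signals that are sparse in an arbitrary orthonormal basis. Up to logarithmic factors, its error is $\eta$, plus the number of degrees of freedom divided by $n$, plus a precision term. For Bernoulli matrices and integer signals of polynomial bit length, the precision term can be made zero in polynomial time.

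## 1 Introduction

One-bit compressed sensing (1-bit CS) estimates a structured signal $\mathbf x^*$ from the bits $\mathbf y=\operatorname{sign}(\mathbf U\mathbf x^*)$, some of which may be flipped. Its appeal is cheap hardware, and for the same reason one would like $\mathbf U$ to have simple entries such as $\pm1$.

The existing theory depends strongly on the distribution of $\mathbf U$. For Gaussian matrices and $k$-sparse signals, exhaustive search has error $\tilde O(k/n)$ (Jacques et al., 2013). Binary iterative hard thresholding attains this rate efficiently, and it has error $\tilde O(k/n+\eta)$ when a fraction $\eta$ of the bits is flipped (Matsumoto & Mazumdar, 2022, 2024). Chen & Yuan (2024) treat other structures. For sub-Gaussian matrices, Ai et al. (2014) analyzed the estimator of Plan & Vershynin (2013) and obtained an extra term that does not decrease with $n$, later refined by Goldstein & Wei (2019). Chen & Banerjee (2015) showed that maximizing $\langle\mathbf x,\mathbf U^T\mathbf y\rangle$ over the $k$-support ball keeps the $k$ largest entries of $\mathbf U^T\mathbf y$. They reduced the irreducible error by scaling down the measurement vectors. This needs a smooth link function and has no effect on the sign function. Dithering removes the error (Dirksen & Mendelson, 2021), but it changes the measuring device.

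Part of this error is a true loss of information: a Bernoulli matrix gives the same bits for $\mathbf e_1$ and $\mathbf e_1+\frac12\mathbf e_2$. What the bits can determine is the sign that $\mathbf x^*$ assigns to a new measurement vector. Exhaustive search predicts that sign with error $\tilde O(k/n+\eta)$ for every row distribution. The question is whether an efficient decoder can do the same.

Related results come from learning theory. Long & Servedio (2006) learn sparse halfspaces on the hypercube from $\mathrm{poly}(k,\log p)$ examples for each fixed accuracy. Awasthi et al. (2016) tolerate noise but assume log-concave rows. For dense halfspaces on the hypercube, Chandrasekaran et al. (2025) obtained error $\eta^{\Omega(1)}+\epsilon$ in fully polynomial time, and a recent preprint (arXiv:2612.31815) addresses error $\tilde O(\eta)+\epsilon$. We therefore claim no priority for near-linear dependence on $\eta$ in the dense case. Our concern is the number of measurements, which may be far below $p$.

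In this paper, we answer the question for matrices with independent sub-Gaussian entries.

- For sparse signals, Theorem 5 gives a $2k$-sparse estimate with prediction error $O(k\log(e^2pn/k^2)/n+\eta\log(e/\eta))$. One matrix serves all signals and all flips, and nothing is assumed about the magnitudes of the entries of $\mathbf x^*$. The running time is polynomial for Bernoulli matrices, and in general depends on a precision parameter of $\mathbf U$. Proposition 6 gives a lower bound for Bernoulli matrices.
- For signals of low rank, or sparse in an arbitrary orthonormal basis, Theorem 8 gives the analogous bound up to logarithmic factors and a precision term. Here the decoder also draws unmeasured vectors from the row distribution. The coordinates that carry the structure are no longer independent, so this case needs a different argument.

To our knowledge, no efficient decoder was known to achieve the rate $1/n$, with an optimal or nearly optimal number of Bernoulli measurements, in any of these models. Both decoders move the scaling idea of Chen & Banerjee from the sensor to the decoder, where each row receives its own weight in $\mathbf U^T\mathbf y$.

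Section 2 constructs the weights. Sections 3 and 4 analyze the two decoders, and Section 5 concludes.

## 2 1-bit CS with Reweighted Correlations

Let $\mathbf u=(1,u_1,\dots,u_p)$, where the $u_j$ are independent, centered, of unit variance, and satisfy $\|u_j\|_{\psi_2}\le K$. The rows $\mathbf u_1,\dots,\mathbf u_n$ of $\mathbf U$ are independent copies of $\mathbf u$. A signal is $\mathbf x=(x_0,\bar{\mathbf x})\in\mathbb R^{1+p}$. The entry $x_0$ is a fixed unknown threshold, and the usual model is $x_0^*=0$. Supports and sparsity refer to $\bar{\mathbf x}$ only. We set $\operatorname{sign}(0)=1$, write $H$ for the Hamming distance, and define the *prediction error*

$$d(\mathbf x,\mathbf x')=\mathbb P\{\operatorname{sign}\langle\mathbf u,\mathbf x\rangle\ne\operatorname{sign}\langle\mathbf u,\mathbf x'\rangle\}.$$

The constants $C,c>0$ depend only on $K$, which the decoder knows. Numbered constants are fixed, and the others may change from line to line. Running times count exact arithmetic operations and symmetric eigendecompositions. For $\mathbf M\succeq0$ with eigenvalues $\lambda_j$, put

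$$\rho(\mathbf M)=\sum_j\min(\lambda_j,1),\qquad \|\mathbf x\|_{\mathbf M}^2=\mathbf x^T(\mathbf I+\mathbf M)^{-1}\mathbf x .$$

We use three standard facts.

*Relative deviations* (Boucheron et al., 2005, Theorem 5.1). Suppose a class of sets cuts any $2n$ points in at most $\Pi$ ways. With probability at least $1-8\Pi e^{-m/4}$, the true and empirical measures of every set in the class satisfy

$$|P-P_n|\le\sqrt{\max(P,P_n)\,m/n},\quad\text{and hence}\quad\max(P,P_n)\le2\min(P,P_n)+m/n.\tag{1}$$

*Hanson–Wright* (Rudelson & Vershynin, 2013). If $\boldsymbol\xi$ has independent entries as above, then $\mathbb P\{|\boldsymbol\xi^T\mathbf A\boldsymbol\xi-\operatorname{tr}\mathbf A|>t\}\le2\exp(-c\min(t^2/\|\mathbf A\|_F^2,\,t/\|\mathbf A\|))$.

*Ellipsoid method* (Grötschel et al., 1988). Starting from a ball of radius $R_1$ in dimension at most $p+1$, at most $O(p^2\log(2R_1/R_0))$ central cuts can all retain a fixed ball of radius $R_0$.

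The first lemma collects the properties of $\mathbf U$ that we need. The key one is (U2): any $m$ rows can be nearly orthogonal to only $O(\log(en/m))$ directions.

**Lemma 1** *There are constants $C_0,C_1\ge1$ and $\kappa\in(0,1]$ with the following property. Let $1\le s\le\min(p,n)$, let $m$ be an integer with $C_0s\log(e^2pn/s^2)\le m\le n$, and let $r=\lceil C_1\log(en/m)\rceil$. With probability at least $1-e^{-cm}$, the following hold for all supports $S$ with $|S|\le s$.*

- **(U1)** *If $\mathbf z$ is supported on $S$ and $\|\mathbf z\|_2\le1$, then $\sum_i(|\langle\mathbf u_i,\mathbf z\rangle|-\sqrt r)_+^2\le m$.*
- **(U2)** *If $\mathbf M\succeq0$ is supported on the coordinates $S\cup\{0\}$ and $\mathbf u_i^T\mathbf M\mathbf u_i\le2r$ for at least $m$ rows, then $\rho(\mathbf M)\le14r$.*
- **(U3)** *Let $\mathbf f,\mathbf f'$ be the sign patterns under $\mathbf U$ of two vectors supported on $S$, and let $E=\{i:f_i\ne f'_i\}$. Let $\mathbf h$ be an $s$-sparse unit vector that vanishes on $S\cup\{0\}$. Then $|\sum_{i\in E}f_i\langle\mathbf u_i,\mathbf h\rangle|\le\sqrt{m|E|}$. If $|E|\ge m$, then also $\sum_{i\in E}|\langle\mathbf u_i,\mathbf h\rangle|\ge5\kappa|E|$.*
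- **(U4)** *All $s$-sparse $\mathbf x,\mathbf x'$ satisfy $n\,d(\mathbf x,\mathbf x')\le2H(\operatorname{sign}\mathbf U\mathbf x,\operatorname{sign}\mathbf U\mathbf x')+m$.*

*Proof:* Let $\Lambda=s\log(e^2pn/s^2)\le m/C_0$. There are $e^{O(\Lambda)}$ supports. By Sauer's lemma, each gives $e^{O(\Lambda)}$ sign patterns on $2n$ points. Thus (U4) follows from (1). The union bounds below succeed once $C_0$ and $C_1$ are large.

(U1) The sum is convex in $\mathbf z$, and the unit ball lies in the convex hull of twice a $\frac12$-net of the sphere. So it suffices to treat $e^{O(\Lambda)}$ fixed vectors of norm 2. For such a vector, $X=\langle\mathbf u,\mathbf z\rangle$ satisfies $\mathbf Ee^{X^2/a}\le2$ with $a=CK^2$. Hence $\mathbf E\exp((|X|-\sqrt r)_+^2/a)\le1+2e^{-r/a}$. The sum exceeds $m$ with probability at most $\exp(-m/a+2ne^{-r/a})\le e^{-m/(2a)}$.

(U2) Let $q=13r$. We may assume $|S|=s\ge q$. Fix a set $I$ of $m$ rows and an $s\times q$ matrix $\mathbf V$ with $\|\mathbf V\|\le1$. By Hanson–Wright, with probability at least $1-2e^{-cmq}$,

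$$\big|\|\mathbf U_{I,S}\mathbf V\|_F^2-m\|\mathbf V\|_F^2\big|\le mq/2 .$$

Take a union bound over $I$, over $S$, and over a $\frac1{10}$-net of the operator-norm ball. The number of cases is at most $(en/m)^me^{O(\Lambda)}21^{sq}\le e^{cmq/2}$. On the resulting event, $\|\mathbf U_{I,S}\mathbf V\|_F\le\frac{10}9\sqrt{1.5mq}$ on the whole ball. If $\mathbf V$ has orthonormal columns, its nearest net point has all singular values at least $0.9$. Therefore

$$\|\mathbf U_{I,S}\mathbf V\|_F\ge\sqrt{0.31mq}-\tfrac19\sqrt{1.5mq}\ge\sqrt{mq/6}.$$

So the $q$ smallest eigenvalues of $\mathbf U_{I,S}^T\mathbf U_{I,S}$ sum to at least $mq/6$. By interlacing, the same holds for the $q+1$ smallest eigenvalues of the Gram matrix $\mathbf G$ that also includes column 0.

Suppose $\rho(\mathbf M)\ge q+1$. Capping the eigenvalues of $\mathbf M$ at 1 gives a matrix $\mathbf P\preceq\mathbf M$ with $0\preceq\mathbf P\preceq\mathbf I$ and $\operatorname{tr}\mathbf P\ge q+1$. Then $\sum_{i\in I}\mathbf u_i^T\mathbf M\mathbf u_i\ge\operatorname{tr}(\mathbf P\mathbf G)\ge mq/6>2rm$ for every $I$, contradicting the hypothesis.

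(U3) Condition on the columns in $S$. This fixes the $e^{O(\Lambda)}$ pairs $(\mathbf f,\mathbf f')$, and the variables $\langle\mathbf u_i,\mathbf h\rangle$ remain independent, centered and sub-Gaussian. For fixed $\mathbf h$, the first sum exceeds $\frac12\sqrt{m|E|}$ in absolute value with probability at most $2e^{-cm}$. A $\frac12$-net on each support of $\mathbf h$ gives the first claim.

By Hölder's inequality, $1\ge\mathbf E|\langle\mathbf u,\mathbf h\rangle|\ge(\mathbf E\langle\mathbf u,\mathbf h\rangle^4)^{-1/2}\ge10\kappa$ for some $\kappa=\kappa(K)>0$. If $|E|\ge m$, the second sum is within $2\kappa|E|$ of its mean with probability at least $1-2e^{-cm}$. Apply this on a $\kappa$-net. The sum is then at most $2|E|$ on the whole sphere, and consequently at least $(8\kappa-2\kappa)|E|$ on the whole sphere. ■

We now weight an arbitrary large set of rows so that no linear form is dominated by a few of them.

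**Lemma 2** *Assume (U1) and (U2). Let $|S|\le s$, $L\ge2$, and let $R$ be a set of at least $3200m$ rows. In time $\mathrm{poly}(n,p,\log L)$ one can compute $\mathbf M\succeq0$ on $S\cup\{0\}$, with $\rho(\mathbf M)\le14r$ and $\|\mathbf M\|\le\mathrm{poly}(p,L)$, such that the weights*

$$\omega(\mathbf u)=(1+\mathbf u^T\mathbf M\mathbf u/r)^{-1/2},\qquad\omega_i=\omega(\mathbf u_i),$$

*satisfy the following for every $\mathbf x$ supported on $S$ with $\|\mathbf x\|_{\mathbf M}=1$.*

- *(a) At least half of the rows in $R$ have $\omega_i^2\ge\frac12$.*
- *(b) $\sum_{i=1}^n(\omega_i|\langle\mathbf u_i,\mathbf x\rangle|-2\sqrt r)_+^2\le m$.*
- *(c) If at least three quarters of the rows in $R$ have $|\langle\mathbf u_i,\mathbf x\rangle|\ge\|\mathbf x\|_2/L$, then*

$$\sum_{i\in R}\min(\omega_i|\langle\mathbf u_i,\mathbf x\rangle|,2\sqrt r)\ge\frac{|R|}{6400\sqrt r}.$$

*Proof:* Write $\operatorname{avg}$ for the average over $R$. Start at $\mathbf M=0$ and repeatedly apply the first of these moves that is available.

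1. If (a) fails, replace $\mathbf M$ by $\mathbf M/2$.
2. If some $\mathbf h$ supported on $S$ with $\|\mathbf h\|_{\mathbf M}=1$ satisfies

$$\operatorname{avg}\omega_i^2\langle\mathbf u_i,\mathbf h\rangle^2+\frac{\|\mathbf h\|_2^2}{8L^2}<\frac1{400},\tag{2}$$

replace $\mathbf M$ by $\mathbf M+\mathbf h\mathbf h^T$. Finding $\mathbf h$ is an eigenvalue problem.

At all times, at least a quarter of $R$ has $\mathbf u_i^T\mathbf M\mathbf u_i\le2r$. Indeed, move 1 preserves this property. Before move 2, half of $R$ has $\mathbf u_i^T\mathbf M\mathbf u_i\le r$, and by (2) at most $|R|/200$ of those rows have $\langle\mathbf u_i,\mathbf h\rangle^2>1$. Hence (U2) gives $\rho(\mathbf M)\le14r$ throughout.

Consider the potential

$$\Phi=100r\operatorname{avg}\log(1+\mathbf u_i^T\mathbf M\mathbf u_i/r)-\log\det(\mathbf I+\mathbf M).$$

Move 1 lowers the first term by at least $50r\log\frac43>14.38r$, and it lowers the log-determinant by at most $\rho(\mathbf M)\le14r$. Move 2 raises the first term by at most $100\operatorname{avg}\omega_i^2\langle\mathbf u_i,\mathbf h\rangle^2\le\frac14$, and it raises the log-determinant by $\log2$. So each move lowers $\Phi$ by at least $\frac13$.

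After $t$ moves, (2) gives $\|\mathbf M\|\le tL^2$. Thus $t/3\le(p+1)\log(1+tL^2)$, and the process stops after $O(p\log(pL))$ moves. At that point (a) holds.

Put $\mathbf z=(\mathbf I+\mathbf M)^{-1}\mathbf x$. Then $\mathbf x=\mathbf z+\mathbf M\mathbf z$ and $\|\mathbf z\|_2^2+\mathbf z^T\mathbf M\mathbf z=\|\mathbf x\|_{\mathbf M}^2$. By Cauchy–Schwarz, every vector $\mathbf u$ satisfies

$$\omega(\mathbf u)|\langle\mathbf u,\mathbf x\rangle|\le|\langle\mathbf u,\mathbf z\rangle|+\sqrt r\,\|\mathbf x\|_{\mathbf M}.\tag{3}$$

With (U1), this proves (b).

For (c), let $b_i=\omega_i|\langle\mathbf u_i,\mathbf x\rangle|$. By (a) and the hypothesis, $\operatorname{avg}b_i^2\ge\|\mathbf x\|_2^2/(8L^2)$. Since (2) fails for $\mathbf h=\mathbf x$, we get $\operatorname{avg}b_i^2\ge1/800$. By (b) and the triangle inequality in $\ell_2(R)$, we have $\operatorname{avg}\min(b_i,2\sqrt r)^2\ge1/3200$. Dividing by $2\sqrt r$ proves (c). ■

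**Remark** The weights are a regularized form of the transform of Forster (2002). That transform has been used for noisy halfspaces (Diakonikolas et al., 2021) and for centerpoints (Cherapanamjeri, 2024), with guarantees that lose a power of the dimension. Here (U2) replaces the dimension by $r$.

The routine $\mathrm{Fit}(S,L)$ runs the ellipsoid method on vectors supported on $S$, starting from the ball of radius $2L$. At a center $\mathbf v$ it forms $R=\{i:\operatorname{sign}\langle\mathbf u_i,\mathbf v\rangle\ne y_i\}$, applies Lemma 2, and computes

$$\mathbf g=\sum_{i\in R}\omega_iy_i\mathbf u_i\quad\text{restricted to }S\cup\{0\}.$$

It keeps the halfspace $\{\mathbf w:\langle\mathbf g,\mathbf w\rangle\ge\langle\mathbf g,\mathbf v\rangle\}$. It stops if $|R|<3200m$, if $\mathbf g=0$, or after $Cp^2\log(LW)$ cuts, where $W=\max_i\|\mathbf u_i\|_2$. It returns the center with the fewest errors. By (U1), $W\le\mathrm{poly}(n,p)$. Cutting planes were used for noisy halfspaces by Cohen (1997).

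**Lemma 3** *Assume (U1) and (U2), and let $|S|\le s$. Let $\mathbf x$ be supported on $S$, with $\|\mathbf x\|_2\le Lt$ for some $t>0$. Suppose that $y_i\langle\mathbf u_i,\mathbf x\rangle\ge0$ for all $i\notin F\cup F'$. Then the number of errors of $\mathrm{Fit}(S,L)$ is at most*

$$C\Big(r|F|+m+\#\{i:|\langle\mathbf u_i,\mathbf x\rangle|<t\}+\frac1t\sum_{i\in F'}|\langle\mathbf u_i,\mathbf x\rangle|\Big).$$

*Proof:* Rescale so that $t=1$. Suppose that $|R|$ exceeds this bound at every center, with $C$ large. Then $\mathbf x\ne0$, and three quarters of $R$ have $|\langle\mathbf u_i,\mathbf x\rangle|\ge1$. By Lemma 2(a,c),

$$\Sigma:=\sum_{i\in R}\omega_i|\langle\mathbf u_i,\mathbf x\rangle|\ge\max\Big(\frac{|R|}6,\frac{|R|\,\|\mathbf x\|_{\mathbf M}}{6400\sqrt r}\Big).$$

By Lemma 2(b),

$$\sum_{i\in F}\omega_i|\langle\mathbf u_i,\mathbf x\rangle|\le\big(2\sqrt r|F|+\sqrt{m|F|}\big)\|\mathbf x\|_{\mathbf M}\le\frac{3(r|F|+m)}{\sqrt r}\|\mathbf x\|_{\mathbf M}\le\frac\Sigma8.$$

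The corresponding sum over $F'$ is also at most $\Sigma/8$, since $\omega_i\le1$. Hence $\langle\mathbf g,\mathbf x\rangle\ge\Sigma/2\ge|R|/12$.

On the other hand, $\langle\mathbf g,\mathbf v\rangle\le0$ and $\|\mathbf g\|_2\le W|R|$. So every cut retains the ball of radius $1/(24W)$ around $\mathbf x$, and the routine never stops early. This contradicts the bound on the number of cuts. ■

## 3 Recovery Analysis: Sparse Signals

Call $L\ge2$ a *precision bound* for $\mathbf U$ if every pattern $\operatorname{sign}(\mathbf U\mathbf x^*)$ with $\mathbf x^*$ $k$-sparse is also produced by a $k$-sparse $\mathbf x$ with

$$\|\mathbf x\|_2\le L,\qquad|\langle\mathbf u_i,\mathbf x\rangle|\ge1\ \text{ for all }i,\qquad|x_j|\ge1\ \text{ whenever }x_j\ne0.\tag{4}$$

Such an $L$ always exists: there are finitely many patterns, and for each we can raise $x_0^*$ slightly and rescale. It affects only the running time. If the entries of $\mathbf U$ are integers of magnitude at most $B$, Cramer's rule gives an integer $\mathbf x$ with $\log L=O(k\log(2kB))$.

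**The decoder.** Let $m_0=\lceil2C_0k\log(e^2pn/k^2)\rceil$, and let $\beta>0$ be a constant chosen below. For each integer $m\in[m_0,n]$, start from $S=\emptyset$ and $\mathbf v=0$. Repeat the following steps $\lceil\log_2n\rceil+1$ times.

1. Set $\mathbf f=\operatorname{sign}(\mathbf U\mathbf v)$, $\mathcal E=H(\mathbf f,\mathbf y)$ and $\hat{\mathbf z}=\frac12\mathbf U^T(\mathbf y-\mathbf f)$.
2. Add to $S$ every $j\ge1$ with $|\hat z_j|>\beta\mathcal E/\sqrt k$. End this run if $|S|>2k$.
3. Set $\mathbf v=\mathrm{Fit}(S,L/\kappa)$.

The output $\hat{\mathbf x}$ is the vector with the fewest errors over all runs, or $0$ if $m_0>n$. Step 2 applies the thresholding of Chen & Banerjee (2015) to the residual used by Jacques et al. (2013). The support grows as in stagewise matching pursuit (Donoho et al., 2012).

For the analysis, fix a $k$-sparse $\mathbf x$ satisfying (4). Put $\mathbf y^*=\operatorname{sign}(\mathbf U\mathbf x)$, $F=\{i:y_i\ne y_i^*\}$ and $b=r|F|+m$.

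Given $S$, write $\mathbf x=\mathbf x_S+\sigma\mathbf h$. Here $\mathbf x_S$ keeps the coordinates in $S\cup\{0\}$, $\sigma\ge0$, and $\mathbf h$ is a unit vector (or $\mathbf h=0$ if $\sigma=0$). Let $\mathbf f^S=\operatorname{sign}(\mathbf U\mathbf x_S)$ and $F'=\{i:f^S_i\ne y_i^*\}$. On $F'$, the number $\langle\mathbf u_i,\mathbf h\rangle$ has sign $y^*_i$, and $|\langle\mathbf u_i,\mathbf x_S\rangle|\le\sigma|\langle\mathbf u_i,\mathbf h\rangle|$. Define

$$\Delta(S)=\sum_{i\in F'}|\langle\mathbf u_i,\mathbf h\rangle|=\tfrac12\langle\mathbf y^*-\mathbf f^S,\mathbf U\mathbf h\rangle.\tag{5}$$

The next lemma shows that this one correlation controls the cost of the omitted coordinates, whatever their size.

**Lemma 4** *Assume (U1)–(U3) and $|S|\le s$. Then $|F'|\le C(\Delta(S)+m)$, and $\mathrm{Fit}(S,L/\kappa)$ makes at most $C_2(b+\Delta(S))$ errors.*

*Proof:* If $\sigma=0$, then $F'=\emptyset$, and Lemma 3 applies with $t=1$. Otherwise $\sigma\ge1$ by (4). Put $A_i=\langle\mathbf u_i,\mathbf x_S\rangle$, and let

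$$E^+=\{i:0\le A_i<\kappa\sigma\},\qquad E^-=\{i:-\kappa\sigma\le A_i<0\}.$$

Each is the disagreement set of two patterns on $S$, and those patterns are constant on it. If $|E^+|\ge m/\kappa^2$, the two parts of (U3) give

$$\sum_{i\in E^+}(-\langle\mathbf u_i,\mathbf h\rangle)_+\ge\tfrac12(5\kappa-\kappa)|E^+|=2\kappa|E^+|.$$

Rows of $E^+$ with $\langle\mathbf u_i,\mathbf h\rangle\le-\kappa$ belong to $F'$, and the other rows contribute at most $\kappa|E^+|$. So $\Delta(S)\ge\kappa|E^+|$. The same argument applies to $E^-$. Thus, in all cases,

$$\#\{i:|A_i|<\kappa\sigma\}\le2\Delta(S)/\kappa+2m/\kappa^2.$$

We also have $\sum_{i\in F'}|A_i|\le\sigma\Delta(S)$, so at most $\Delta(S)/\kappa$ rows of $F'$ have $|A_i|\ge\kappa\sigma$. This proves the first claim. The second follows from Lemma 3, applied to $\mathbf x_S$ with $t=\kappa\sigma$. ■

**Theorem 5** *Let $1\le k\le\min(n,p)$, and let $\mathbf U$ be as in Section 2. With probability at least $1-(k/ep)^k$, the following holds simultaneously for all $k$-sparse $\mathbf x^*$, all $\eta\in[0,1]$, and all $\mathbf y\in\{\pm1\}^n$ with $H(\mathbf y,\operatorname{sign}\mathbf U\mathbf x^*)\le\eta n$. Given $\mathbf U,\mathbf y,k$ and a precision bound $L$, the decoder runs in time $\mathrm{poly}(n,p,\log L)$ and returns a $2k$-sparse $\hat{\mathbf x}$ with*

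$$d(\hat{\mathbf x},\mathbf x^*)\le C\Big(\frac{k\log(e^2pn/k^2)}n+\eta\log\frac e\eta\Big).$$

*Proof:* If $m_0>n$ the bound is trivial. Otherwise apply Lemma 1 with $s=\min(2k,p)$ for every $m\in[m_0,n]$. The total failure probability is at most $(k/ep)^k$ when $C_0$ is large.

Let $\mathbf x$ satisfy (4) and have the same pattern as $\mathbf x^*$. Consider the run with $m=\max(m_0,|F|)$. We show that it reaches a vector with fewer than $C_3b$ errors. Set $\beta=1/(8C_2)$, and take $C_3\ge32/\beta^2$ sufficiently large.

Consider a round that starts with $\mathcal E\ge C_3b$ and $|S\cup\operatorname{supp}\mathbf x|\le2k$. Let $\mathbf f^\circ$ be a pattern on a support $S^\circ\supseteq S$ of size at most $s$. Let $\mathbf h$ be a $k$-sparse unit vector that vanishes on $S^\circ\cup\{0\}$. By (U1), $\sum_{i\in F}|\langle\mathbf u_i,\mathbf h\rangle|\le\sqrt r|F|+\sqrt{m|F|}\le2b$. Together with (U3), this gives

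$$\begin{aligned}\big|\langle\hat{\mathbf z},\mathbf h\rangle-\tfrac12\langle\mathbf y^*-\mathbf f^\circ,\mathbf U\mathbf h\rangle\big|&\le2b+\sqrt{mH(\mathbf f^\circ,\mathbf f)}\\&\le4\sqrt{b\mathcal E}+\sqrt{mH(\mathbf f^\circ,\mathbf y^*)}.\end{aligned}\tag{6}$$

*Few wrong coordinates enter.* Take any $\nu\le k$ newly selected coordinates outside $\operatorname{supp}\mathbf x$, and let $\mathbf h$ be the normalized restriction of $\hat{\mathbf z}$ to them. Apply (6) with $S^\circ=S\cup\operatorname{supp}\mathbf x$ and $\mathbf f^\circ=\mathbf y^*$. We get $\nu\beta^2\mathcal E^2/k\le16b\mathcal E$, that is,

$$\nu\le\frac{16kb}{\beta^2\mathcal E}\le\frac k2.\tag{7}$$

In particular $\nu=k$ is impossible. Hence (7) bounds the total number of wrong coordinates added in this round.

*The error halves.* Suppose the new support $S'$ has size at most $s$. Let $\mathbf h$ be the direction of $\mathbf x-\mathbf x_{S'}$. Its coordinates were not selected, so $\langle\hat{\mathbf z},\mathbf h\rangle\le\beta\mathcal E$. Apply (6) with $\mathbf f^\circ=\mathbf f^{S'}$. By (5) and Lemma 4,

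$$\Delta(S')\le\beta\mathcal E+4\sqrt{b\mathcal E}+\sqrt{Cm(\Delta(S')+m)}.$$

Thus $\Delta(S')\le2\beta\mathcal E+C\sqrt{b\mathcal E}$, which also holds when $\mathbf x=\mathbf x_{S'}$. By Lemma 4, the new number of errors is at most $\mathcal E/4+C\sqrt{b\mathcal E}\le\mathcal E/2$.

*Induction.* As long as all rounds so far began with at least $C_3b$ errors, a round that begins with $\mathcal E$ errors ends with at most $32kb/(\beta^2\mathcal E)\le k$ wrong coordinates. Indeed, the previous round began with at least $2\mathcal E$ errors and so left at most half this number, and (7) adds at most the other half. Both support conditions above therefore hold, and the error halves again.

It follows that $H(\operatorname{sign}\mathbf U\hat{\mathbf x},\mathbf y)\le C_3b$. By (U4), $d(\hat{\mathbf x},\mathbf x^*)\le Cb/n$. Finally, $b\le m_0+C|F|\log(en/|F|)$, where the last term is zero if $F=\emptyset$. ■

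**Remark** The decoder does not know $\eta$, and it needs only $K$ from the distribution of the entries. Since $\mathbf y$ is arbitrary, the theorem covers model misspecification: $\mathbf x^*$ may be whichever $k$-sparse vector best explains the bits.

For Gaussian rows and $x_0^*=0$, the theorem is also an $\ell_2$ guarantee. By symmetry, $(\hat x_0,\bar{\hat{\mathbf x}})$ and $(-\hat x_0,\bar{\hat{\mathbf x}})$ have the same prediction error, and $(0,\bar{\hat{\mathbf x}})$ always agrees with one of them. So if $\bar{\hat{\mathbf x}}\ne0$, its angle with $\bar{\mathbf x}^*$ is at most $2\pi d(\hat{\mathbf x},\mathbf x^*)$.

**Proposition 6** *Let the entries be uniform on $\{\pm1\}$, with $k\ge2$ and $p\ge Ck$. Suppose that $\epsilon:=\eta+k\log(p/k)/n\ge C2^{-k/2}$. For every decoder, there are a $k$-sparse $\mathbf x^*$ (with a threshold) and a rule flipping at most $\eta n$ bits such that $d(\hat{\mathbf x},\mathbf x^*)\ge c\min(1,\epsilon)$ with probability at least $\frac12$.*

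*Proof:* Let $k'=\lfloor k/2\rfloor$. There is a family $\mathcal J$ of $k'$-subsets of $\{k+1,\dots,p\}$ whose pairwise intersections are smaller than $k'/2$, with $\log_2|\mathcal J|\ge\max(4,ck\log(p/k))$ (Foucart & Rauhut, 2013, Lemma 10.12).

Let $\ell\ge0$ be the least integer with $2^{-\ell}\le\frac14\max(\eta,n^{-1}\log_2|\mathcal J|)$. The hypothesis gives $\ell\le k/2$, and $2^{-\ell}\ge c\min(1,\epsilon)$. Define $\mathbf x_J$ by

$$\langle\mathbf u,\mathbf x_J\rangle=k\sum_{j=1}^{\ell}(u_j-1)+\sum_{j\in J}u_j .$$

Call a row *open* if its entries $1,\dots,\ell$ all equal 1. Every other row gives the bit $-1$.

Let $f_J=\operatorname{sign}\sum_{j\in J}u_j$. For $j\in J$, symmetry and Hölder's inequality give $\mathbf E[f_Ju_j]\ge1/\sqrt{3k'}$. If $\mathbf h$ is the normalized indicator of $J\setminus J'$, then $\mathbf E[(f_J-f_{J'})\langle\mathbf u,\mathbf h\rangle]\ge1/\sqrt6$. Cauchy–Schwarz now yields $d(\mathbf x_J,\mathbf x_{J'})\ge2^{-\ell}/24$.

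Draw $J$ uniformly from $\mathcal J$. If $2^{-\ell}\le\log_2|\mathcal J|/(4n)$, the noiseless data contain at most $\frac14\log_2|\mathcal J|$ bits of information about $J$. By Fano's inequality, $J$ is then misidentified with probability at least $\frac12$.

Otherwise $2^{-\ell}\le\eta/4$. With probability at least $\frac34$ there are at most $\eta n$ open rows, and the adversary then sets every bit to $-1$. Again $J$ is misidentified with probability at least $\frac12$. An estimate with error below $2^{-\ell}/48$ would identify $J$, which proves the claim. ■

**Remark** In this range and for $n\le p$, Theorem 5 is minimax optimal up to a constant when $\eta=0$. In general it is optimal up to the factor $\log(e/\eta)$ on the noise term.

## 4 Recovery Analysis: Arbitrary Bases and Low-Rank Signals

Let $\Psi:\mathbb R^p\to\mathbb R^{p_1\times p_2}$ be a known linear isometry, where $p=p_1p_2$. We treat two models together.

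| | Sparse model ($p_2=1$) | Low-rank model |
|---|---|---|
| Size of $\mathbf X$ | number of nonzero entries | rank |
| $\lVert\mathbf X\rVert_1$ | $\ell_1$ norm | nuclear norm |
| Admissible $p_1\times p_1$ matrices | diagonal | symmetric |
| Admissible unit vectors in $\mathbb R^{p_1}$ | coordinate vectors | all |
| Dimension $D$ | $k$ | $k(p_1+p_2)$ |

The size of a signal $\mathbf x$ means the size of $\Psi\bar{\mathbf x}$.

The coordinates of $\Psi\bar{\mathbf u}$ are dependent, so (U3) is not available in this basis. Instead we compute the weights in the full space, from vectors that the decoder draws itself. The next lemma turns the resulting dense matrix $\mathbf M$ into a convex constraint of low complexity. Its diagonal case is close to the leverage-score reweighting of Cohen et al. (2015).

**Lemma 7** *Let $\mathbf M\succeq0$ satisfy $\rho(\mathbf M)\le q$ with $q\ge1$, and let $1\le k\le p$. In time $\mathrm{poly}(p,\log(2+\|\mathbf M\|))$ one can compute an admissible orthogonal projector $\mathbf Q$ of rank at most $40qk$ such that every $\mathbf x$ of size at most $k$ satisfies*

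$$\|(\mathbf I-\mathbf Q)\Psi\bar{\mathbf x}\|_F\le6\|\mathbf x\|_{\mathbf M}.$$

*Proof:* Let $\mathbf J$ be the linear map that applies $\mathbf M^{1/2}$, deletes coordinate 0, and applies $\Psi$. For an admissible $\boldsymbol\Gamma\succeq0$, let $\mathbf A=(\mathbf I+\boldsymbol\Gamma)^{-1/2}$. Matrices of order $p_1$ act on $\mathbb R^{p_1\times p_2}$ by left multiplication. Define

$$\mathbf G=\mathbf I+\mathbf J^T\mathbf A^2\mathbf J,\qquad\ell(\mathbf e)=\operatorname{tr}(\mathbf G^{-1}\mathbf J^T\mathbf A\mathbf e\mathbf e^T\mathbf A\mathbf J),\qquad\Phi=8k\log\det\mathbf G+\log\det(\mathbf I+\boldsymbol\Gamma).$$

Start at $\boldsymbol\Gamma=0$, and apply either of the following moves while possible. Both keep $\boldsymbol\Gamma$ admissible and positive semidefinite.

1. If an admissible unit vector has $\ell(\mathbf e)>1/(4k)$, replace $\mathbf A^2$ by $\mathbf A(\mathbf I-\frac12\mathbf e\mathbf e^T)\mathbf A$. This condition can be tested because $\ell$ is a quadratic form. The move lowers $\log\det\mathbf G$ by at least $\ell(\mathbf e)/2$ and raises $\log\det(\mathbf I+\boldsymbol\Gamma)$ by $\log2$.
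2. If $\rho(\boldsymbol\Gamma)>40qk$, halve $\boldsymbol\Gamma$. Then $\mathbf A^2$ at most doubles. Since $\mathbf J^T\mathbf A^2\mathbf J\preceq\mathbf M$, the term $\log\det\mathbf G$ rises by at most $q$. The term $\log\det(\mathbf I+\boldsymbol\Gamma)$ falls by at least $\rho(\boldsymbol\Gamma)/4>10qk$.

Each move lowers $\Phi$ by at least $0.3$. Initially $\Phi\le8k\log\det(\mathbf I+\mathbf M)$, and always $\Phi\ge0$. So the process stops within the stated time.

Let $\mathbf Q$ project onto the eigenvectors of the final $\boldsymbol\Gamma$ with eigenvalue at least 1. Its rank is at most $\rho(\boldsymbol\Gamma)\le40qk$.

Let $\|\mathbf x\|_{\mathbf M}=1$ and $\mathbf X=\Psi\bar{\mathbf x}$. The decomposition $\mathbf x=\mathbf z+\mathbf M\mathbf z$ gives $\mathbf X=\mathbf Y+\mathbf J\mathbf c$ with $\|\mathbf Y\|_F\le1$ and $\|\mathbf c\|_2\le1$. The matrix $\mathbf A\mathbf X$ has size at most $k$. So it is fixed by a projector $\mathbf P$ onto at most $k$ orthonormal admissible vectors. Each such vector satisfies $\|\mathbf e^T\mathbf A\mathbf J\mathbf c\|_2^2\le\ell(\mathbf e)\,\mathbf c^T\mathbf G\mathbf c$. Therefore $\|\mathbf P\mathbf A\mathbf J\mathbf c\|_F\le\frac12(1+\|\mathbf A\mathbf J\mathbf c\|_F)$, and

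$$\|\mathbf A\mathbf X\|_F\le1+\tfrac12(2+\|\mathbf A\mathbf X\|_F).$$

Hence $\|\mathbf A\mathbf X\|_F\le4$. Since $\mathbf I-\mathbf Q\preceq2\mathbf A^2$, the lemma follows. ■

For $L\ge2$, define the *precision term* $\gamma_L(\mathbf x)=\mathbb P\{|\langle\mathbf u,\mathbf x\rangle|<\|\mathbf x\|_2/L\}$.

**Theorem 8** *Let $\mathbf U$ be as in Section 2, with $n\ge2$, and fix $L\ge2$ and $1\le k\le p$. In either model there is a decoder that draws $\mathrm{poly}(n,p)$ further copies of $\mathbf u$, takes no further measurements, and has the following property. With probability at least $1-1/n$, simultaneously for all $\mathbf x^*\ne0$ of size at most $k$, all $\eta\in[0,1]$, and all $\mathbf y$ with $H(\mathbf y,\operatorname{sign}\mathbf U\mathbf x^*)\le\eta n$, it runs in time $\mathrm{poly}(n,p,\log L)$ and returns $\hat{\mathbf x}\in\mathbb R^{1+p}$ with*

$$d(\hat{\mathbf x},\mathbf x^*)\le C\big(\eta+\gamma_L(\mathbf x^*)\big)\log^4n+C\,\frac{D\log(np)\log^8n}{n}.$$

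*The output need not be sparse or of low rank.*

*Proof:* We may assume that $n$ exceeds a large constant. The decoder repeatedly assigns signs to a part of the space on which it is confident, and continues on the rest, as in Blum et al. (1998).

*Step 1: the decoder.* Draw a pool of $N=(np)^4$ copies of $\mathbf u$. Apply Lemma 1 to the pool with $s=p$ and $m=N/n$, so that $r=\lceil C_1\log(en)\rceil$. Set

$$\delta=\frac{10^{-6}}{\sqrt r},\qquad k'=\Big\lceil\frac{576rk}{\delta^2}\Big\rceil,\qquad\tau=\Big\lceil\frac{8\sqrt r\log n}\delta\Big\rceil+1,\qquad m'=\lceil C_4\tau r^2D\log(np)\rceil .$$

Thus $k'=O(r^2k)$ and $\tau=O(r^2)$. For each $B\in\{1,\dots,n\}$, run at most $\tau$ rounds, starting with $\mathcal R_1$ equal to the whole space.

In round $j$, let $I_j$ index the measured rows in $\mathcal R_j$, and let $n_j=|I_j|$. Stop if $n_j<C_5rB$. Otherwise apply Lemma 2 to the pool vectors in $\mathcal R_j$, obtaining $\mathbf M_j$ and a weight function $\omega^{(j)}$. Then apply Lemma 7 with $q=14r$, obtaining $\mathbf Q_j$. Ties are broken by a fixed rule, so these objects depend only on that subset of the pool.

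Write $\mathbf Z(\mathbf v)=(\mathbf I-\mathbf Q_j)\Psi\bar{\mathbf v}$ and $\omega_i=\omega^{(j)}(\mathbf u_i)$. Use the ellipsoid method to find $\mathbf v$ with

$$\begin{gathered}\|\mathbf v\|_{\mathbf M_j}\le1,\qquad\|\mathbf Z(\mathbf v)\|_1\le6\sqrt k,\\ \sum_{i\in I_j}\omega_i(-y_i\langle\mathbf u_i,\mathbf v\rangle)_+\le2\sqrt rB,\qquad\sum_{i\in I_j}\omega_iy_i\langle\mathbf u_i,\mathbf v\rangle\ge3\delta n_j .\end{gathered}\tag{8}$$

Obtain $\mathbf v_j$ from $\mathbf v$ by keeping only the $k'$ largest entries, or singular values, of its component $\mathbf Z(\mathbf v)$. Put

$$\mathcal R_{j+1}=\{\mathbf u\in\mathcal R_j:\omega^{(j)}(\mathbf u)|\langle\mathbf u,\mathbf v_j\rangle|<\delta\}.$$

A run also stops if the pool subset has fewer than $3200m$ vectors, or if no solution of (8) is found within the polynomial budget of Step 3.

Each run defines a predictor $f$, equal to $\operatorname{sign}\langle\mathbf u,\mathbf v_j\rangle$ on $\mathcal R_j\setminus\mathcal R_{j+1}$ and to 1 on the last region. Choose the $f$ with the fewest errors on $\mathbf y$, and label the pool with it. Return the result of $\mathrm{Fit}(\{1,\dots,p\},L)$ on the labeled pool.

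*Step 2: uniform estimates.* Consider all sets of the forms

$$\mathcal R_j,\qquad\mathcal R_j\cap\{\omega^{(j)}|\langle\cdot,\mathbf x\rangle|>t\},\qquad\{f\ne\operatorname{sign}\langle\cdot,\mathbf x\rangle\}.\tag{9}$$

Each is a fixed Boolean combination of $O(\tau)$ quadratic inequalities. Even with all parameters unrestricted, these sets cut $2N$ points in only $\exp(O(\tau p^2\log N))$ ways. The same is true of slabs and of disagreement sets of two halfspaces. Applying (1) with parameter $N/n^2$ gives:

**(V1)** The pool measure of each of these sets is within $1/n$ of its probability.

Now condition on the pool. Every $\mathbf v_j$ has size $O(r^2k)$. It is described by $O(r^2D)$ real parameters, through a factorization or after a choice of support. For fixed $\mathbf M_j$, membership of a point in the sets (9) depends on the signs of polynomials of degree at most four in these parameters, those of $\mathbf x$, and $t$. Any $\ell$ polynomials of bounded degree in $\nu$ variables have at most $(C\ell)^\nu$ sign patterns (Warren, 1968).

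Consequently, over all $\mathbf U,\mathbf y,B$, only $\exp(O(\tau r^2D\log(np)))$ sequences of pool subsets can arise. The same bound therefore holds for the sequences $(\mathbf M_j,\mathbf Q_j)$. For each sequence, it also bounds the number of ways in which the sets (9) cut $2n$ points, when $\mathbf x$ has size at most $k$. For large $C_4$, (1) and a union bound give:

**(V2)** All these sets satisfy $\max(P,P_n)\le2\min(P,P_n)+m'/n$, where $P_n$ refers to the measured rows.

Let $\mathcal V_j$ consist of the vectors $\mathbf v$ with $\|\mathbf v\|_{\mathbf M_j}\le1$ for which $\mathbf Z(\mathbf v)$ has size at most $k'$ and Frobenius norm at most $6\sqrt k$. We also need:

**(V3)** For every possible $(\mathbf M_j,\mathbf Q_j)$ and every $\mathbf v\in\mathcal V_j$, $\ \sum_{i=1}^n(\omega_i|\langle\mathbf u_i,\mathbf v\rangle|-2\sqrt r)_+\le m'$.

By (3), it suffices to bound $\sum_i(|\langle\mathbf u_i,\mathbf z\rangle|-\sqrt r)_+$ for $\mathbf z\in(\mathbf I+\mathbf M_j)^{-1}\mathcal V_j$. Each such $\mathbf z$ has norm at most 1. It is the sum of a fixed contraction applied to $\mathbf Z(\mathbf v)$ and a vector of norm at most $1+6\sqrt k$ in a fixed subspace of dimension $O(rD)$. So this set has an $(np)^{-3}$-net of size $\exp(O(r^2D\log(np)))$.

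For a fixed $\mathbf z$ and large $C_1$, we have $\mathbf E\exp((|\langle\mathbf u,\mathbf z\rangle|-\sqrt r)_+)\le1+Ce^{-cr}\le1+1/n$. The sum therefore exceeds $m'/2$ with probability at most $e^{1-m'/2}$. By Markov's inequality, $\sum_i\|\mathbf u_i\|_2\le(np)^3$ with probability at least $1-2/n^2$. On that event, passing to the net changes the sum by at most 1. A union bound proves (V3).

All the events above hold together with probability at least $1-1/n$. Assume them from now on. Let $F$ be the set of flipped bits, and consider the run with

$$B=|F|+\lceil n\gamma_L(\mathbf x^*)\rceil+m'.$$

If $B>n$, the claimed error bound is trivial.

*Step 3: the system (8) is feasible.* Suppose $n_j\ge C_5rB$, with $C_5$ large. By (V1) and (V2), the pool measure of $\mathcal R_j$ is at least $n_j/(4n)$. The pool measure of $\{|\langle\cdot,\mathbf x^*\rangle|<\|\mathbf x^*\|_2/L\}$ is at most $B/n$. So Lemma 2(c) applies to $\mathbf x=\mathbf x^*/\|\mathbf x^*\|_{\mathbf M_j}$.

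Integrate (V1) and (V2) for the middle set in (9) over $t\in[0,2\sqrt r]$. This gives

$$\sum_{i\in I_j}\omega_i|\langle\mathbf u_i,\mathbf x\rangle|\ge\frac{n_j}{51200\sqrt r}-\sqrt r(1+m')\ge8\delta n_j .$$

By Lemma 7, $\mathbf x\in\mathcal V_j$ and $\|\mathbf Z(\mathbf x)\|_1\le6\sqrt k$. By (V3), the rows in $F$ contribute at most $2\sqrt r|F|+m'\le2\sqrt rB$ to the last sum.

Hence $\mathbf x/2$ satisfies each constraint in (8) with slack at least $\frac12$. The feasible set is convex, contains a ball of radius $(np)^{-O(1)}$, and lies in a ball of radius $\mathrm{poly}(p,L)$. The ellipsoid method therefore finds a solution $\mathbf v$ in polynomial time.

*Step 4: progress in one round.* Split the sorted entries, or singular values, of $\mathbf Z(\mathbf v)$ into blocks of $k'$. The Frobenius norms of all blocks after the first sum to at most

$$\|\mathbf Z(\mathbf v)\|_1/\sqrt{k'}\le\alpha:=\delta/(4\sqrt r).$$

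Each normalized block, viewed as a signal with zero threshold, belongs to $\mathcal V_j$. So $(\mathbf v-\mathbf v_j)/\alpha\in\operatorname{conv}\mathcal V_j$ and $\mathbf v_j/2\in\mathcal V_j$. By (V3) and convexity,

$$\sum_{i=1}^n\big(\omega_i|\langle\mathbf u_i,\mathbf v-\mathbf v_j\rangle|-\delta/2\big)_+\le\delta m'.\tag{10}$$

Let $T=I_j\setminus I_{j+1}$ be the measured rows that receive a sign in this round. By (8), (10) and (V3),

$$2\delta n_j\le\sum_{i\in I_j}\omega_i|\langle\mathbf u_i,\mathbf v_j\rangle|\le\delta n_j+4\sqrt r|T|+2m'.$$

Thus $|T|\ge\delta n_j/(8\sqrt r)$.

If a row $i\in T$ receives a sign different from $y_i$, then $\omega_iy_i\langle\mathbf u_i,\mathbf v_j\rangle\le-\delta$. Hence

$$\delta/2\le\omega_i(-y_i\langle\mathbf u_i,\mathbf v\rangle)_++\big(\omega_i|\langle\mathbf u_i,\mathbf v-\mathbf v_j\rangle|-\delta/2\big)_+ .$$

By (8) and (10), there are at most $CrB$ such rows.

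*Step 5: conclusion.* By Step 4, the run reaches $n_j<C_5rB$ within $\tau$ rounds. Its predictor makes at most $Cr^3B$ errors on $\mathbf y$, and so does the chosen $f$. By (V2) and (V1), $f$ disagrees with $\mathbf x^*$ on at most a fraction $Cr^3B/n$ of the pool.

Apply Lemma 3 to the pool, with this disagreement set in place of $F$, with $F'=\emptyset$, and with $t=\|\mathbf x^*\|_2/L$. It shows that $\hat{\mathbf x}$ disagrees with $f$ on at most a fraction $Cr^4B/n$ of the pool. By (V1), $d(\hat{\mathbf x},\mathbf x^*)\le Cr^4B/n$. Substituting $r=O(\log n)$ and $m'=O(r^4D\log(np))$ completes the proof. ■

**Remark** The running time depends on $\log L$, so $L$ may be exponentially large. For Bernoulli rows and an integer signal, adding $\frac12$ to the threshold changes no sign and makes $\gamma_L=0$ for $L\ge2\|\mathbf x^*\|_2+1$.

For example, take the integer $p_1\times p_2$ matrices of rank at most $k$ and polynomial bit length. Without flips, $\tilde O(k(p_1+p_2)/\epsilon)$ Bernoulli sign measurements suffice to decode all of them in polynomial time with prediction error $\epsilon$. No incoherence condition is needed.

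## 5 Conclusions

In prediction error, sub-Gaussian 1-bit CS has no irreducible term, even for efficient decoders. For sparse signals and Bernoulli matrices, the noiseless rate is minimax optimal in the range of Proposition 6 when $n\le p$. For arbitrary bases and low-rank signals, the analogous rate holds up to logarithmic factors and a precision term, provided the decoder can sample the row distribution.

Several limits remain. Our bounds treat all noise as adversarial, so they do not vanish at a constant rate of random flips. The factor $\log(e/\eta)$ in Theorem 5 and the logarithms in Theorem 8 are not shown to be necessary. The decoders rely on the ellipsoid method and large constants, and we have not tested them numerically.
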